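# SMOOTH VALUE FUNCTIONS OF LINEAR ∞-HORIZON PROGRAMS

Claude

*Autonomous unpublished manuscript*

Over a finite horizon, a linear technology gives the initial stock a piecewise linear value. Over an infinite horizon the value can be smooth and curved. We ask which smooth functions arise in the discounted model of Evers [5], when the technologies are polyhedral, possibly time-dependent, and regular primal and dual solutions exist.

If the value function is $C^3$ with nonsingular Hessian on a connected open set, it is quadratic there. If there are $m\ge2$ goods and constant returns, and the value function is $C^\infty$ with Hessian of rank $m-1$, it is locally of one of four types. Three are support functions of quadrics. The fourth is the Cobb–Douglas function with equal exponents, up to a linear term and a linear change of coordinates. All these functions occur, for every discount factor, near any positive stock where their gradient is positive. Finally, for $m\ge3$, no time-invariant technology with constant returns produces the fourth type under regularity. The proofs show that smoothness forces optimal solutions to fold the set of stocks along reflection symmetries of the value function.

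## 1. The Linear Problem

There are $m$ goods and a discount factor $\pi\in(0,1)$. The technology of period $t\ge1$ is a nonempty set $E_t\subset\mathbb R\times\mathbb R^m_+\times\mathbb R^m_+$ of triples (utility, inputs, outputs), such that:

A1: $E_t$ is a polyhedron.

A2: If $(\mu,x,y)\in E_t$, $\mu'\le\mu$, $x'\ge x$ and $0\le y'\le y$, then $(\mu',x',y')\in E_t$.

The number of faces of $E_t$ may grow arbitrarily with $t$. The program has *constant returns* if every $E_t$ is a cone. It is *invariant* if $E_t$ does not depend on $t$.

**Definitions (1-D1 to 3):**

D1: A *path* from $y_0$ is a sequence $(\mu_t,x_t,y_t)\in E_t$ with $x_t\le y_{t-1}$. The *value* $V(y_0)$ is the supremum of $\limsup_h\sum_{t\le h}\pi^t\mu_t$ over these paths.

D2: A *dual solution* consists of $v_0\ge0$ and triples $(\nu_t,u_t,v_t)$ with $v_t\ge0$ and $0\le u_t\le v_{t-1}$, such that $\mu-u_t\cdot x+\pi v_t\cdot y\le\nu_t$ on $E_t$.

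D3: A path is *regular* if it is bounded and $x_t\le y_{t-1}-\delta e$ for some $\delta>0$ and all $t$. A dual solution is regular if it is bounded and $u_t\le v_{t-1}-\delta e$ likewise. The program is *regular on* an open set $U$ if it has a regular dual solution and a regular path from each point of $U$.

**Proposition (1-P1)** (Evers [5, 4-P5, 4-P6, 5-P14 to 16]): If the program is regular on $U$, then each $y_0\in U$ has an optimal path and a dual solution for which $\sum\pi^t(|\mu_t|+|\nu_t|)<\infty$ and
$$u_t\cdot x_t=v_{t-1}\cdot y_{t-1},\qquad \mu_t-u_t\cdot x_t+\pi v_t\cdot y_t=\nu_t,\qquad \pi^tv_t\cdot y_t\to0 .$$

**Definition (1-D4)** (the two cases): In Sections 2 to 4 the program is regular on $U$, and $V$ is $C^2$ on $U$, with gradient $p$ and Hessian $H$. One of the following holds throughout $U$.

*Case I:* $H$ is nonsingular.

*Case II:* $m\ge2$, there are constant returns, and $H$ has rank $m-1$. Here $V$ is homogeneous of degree one, so the kernel of $H(x)$ is the line through $x$.

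The letters $x,z$ without subscripts denote initial stocks, and $P$ is a closed cube in $U$. We put
$$S(x,z):=V(z)+p(z)\cdot(x-z)-V(x).$$
On $P$ we have $0\le S(x,z)=O(|x-z|^2)$. Moreover, $S(x,z)=0$ only if $x=z$ (case I) or $x,z$ lie on one ray (case II).

*Note:* Smoothness of value functions is usually derived from curvature of the data (Santos [14]). Boldrin and Montrucchio [4] and Mitra and Sorger [11] study the inverse problem for general concave data, where there is great freedom. Nishimura and Yano [12] show that dynamic linear programs can be chaotic. Folding is a known way to produce curvature from linear pieces: see Hata and Yamaguti [7] for the parabola, Ben-Tal and Nemirovski [2] for the circular cone, and Kaibel and Pashkovich [8] for general reflections. The nearest rigidity result I know is Kôno's [9], by which only parabolas are smooth among series of iterates of the tent map. In that result the folds are prescribed. Here their existence has to be proved.

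## 2. The Value of the Remaining Periods

**Definition (2-D1):** For each $x\in U$ fix a pair as in 1-P1. Let $y_h(x)$ be its output in period $h$, and put
$$q_h(x):=\pi^{h+1}v_h,\qquad a_h(x):=\sum_{t>h}\pi^t\mu_t,\qquad b_h(x):=\sum_{t>h}\pi^t\nu_t,$$
$$S_h(x,z):=a_h(z)-a_h(x)+q_h(z)\cdot\big(y_h(x)-y_h(z)\big).$$

**Proposition (2-P1 to 3):**

P1: $a_h=b_h+q_h\cdot y_h$ and $q_0=p$. In case II, $b_h=0$.

P2: $0\le S_h\le S$.

P3: There are $\alpha\in(\pi,1)$ and $c$ such that $|a_h|\le c\alpha^h$ and $0\le q_h\cdot y_h\le c\alpha^h$ on $P$, for all $h$.

**Proof:** Any path and any dual solution satisfy
$$\pi^t\mu_t\le\pi^t\nu_t+q_{t-1}\cdot y_{t-1}-q_t\cdot y_t ,\tag{2.1}$$
with equality for a pair as in 1-P1. Summation gives $a_h=b_h+q_h\cdot y_h$. Hence
$$S_h(x,z)=b_h(z)+q_h(z)\cdot y_h(x)-a_h(x).$$
By (2.1) this is nonincreasing in $h$, and its limit is nonnegative because $a_h,b_h\to0$. In particular $S_0\ge0$, so $q_0=p$ and $S_0=S$. In case II, $\nu_t$ is the maximum of a linear function on a cone, so it is zero.

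P3 is a uniform version of the estimates in [5, Section 4]. Mark one regular path and one regular dual solution by a tilde. Choose $\alpha\in(\pi,1)$ with $\tilde x_t\le\alpha\tilde y_{t-1}$ and $\tilde u_t\le\alpha\tilde v_{t-1}$. Put
$$k_h:=\tilde q_h\cdot y_h+q_h\cdot\tilde y_h,\qquad d_h:=(\tilde b_h+\tilde q_h\cdot y_h-a_h)+(b_h+q_h\cdot\tilde y_h-\tilde a_h).$$
Both brackets are nonnegative, as before. For these mixed pairs, (2.1) holds with a factor $\alpha$ before $q_{t-1}\cdot y_{t-1}$. Thus $d_h-d_{h+1}\ge(1-\alpha)k_h$.

Since $b_h\le a_h$, we have $d_h\le k_h+c_1\pi^h$. Therefore $d_{h+1}\le\alpha d_h+c_1\pi^h$. As $d_0$ is bounded on $P$, both $d_h$ and $k_h$ are $O(\alpha^h)$ uniformly on $P$. Now use
$$\tilde a_h-k_h\le b_h\le a_h\le\tilde b_h+k_h. \qquad\square$$

## 3. Folding of Optimal Solutions

In this section the index $h\ge1$ is often omitted. We write $r:=V-a$ for the discounted utility of the first $h$ periods.

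**Proposition (3-P1):** After a change on a null set, $y,q,a$ are continuous on $P$, and $y,q\ge0$, 2-P2 and 2-P3 still hold. Finitely many hyperplanes cut $P$ into cells, on each of which $y$ and $r$ are affine, the linear part $A$ of $y$ is invertible, and
$$A^Tq=p-\nabla r.\tag{3.1}$$
In case II the hyperplanes pass through $0$, and $y,r$ are linear on each cell.

We call the pair of affine maps $(y,r)$ a *branch*. By (3.1), $S_h(x,z)=S(x,z)$ whenever $x$ and $z$ follow the same branch.

**Proof:** *(a) Branches.* The triples (initial stock, final output, discounted utility) of all $h$-period paths form a polyhedron $\Pi$. By (2.1), the affine function
$$L_z(x,y,r):=b_0(z)-b_h(z)+p(z)\cdot x-q(z)\cdot y-r$$
is nonnegative on $\Pi$ and vanishes at $(z,y(z),r(z))$. It therefore vanishes on the smallest face containing that point. Group the points $z\in P$ according to this face. Within a group $Z$ we have $L_z(x,y(x),r(x))=0$ for all $x,z$, and so
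$$(p(z)-p(z'))\cdot(x-x')=(q(z)-q(z'))\cdot(y(x)-y(x')).\tag{3.2}$$

Suppose that $\bar Z$ has positive measure. Then the differences $x-x'$ span $\mathbb R^m$. So do the differences $p(z)-p(z')$. Indeed, if $j\cdot p$ were constant on $\bar Z$ with $j\ne0$, then $Hj=0$ almost everywhere on $\bar Z$, which both cases exclude.

Take $m$ pairs $z,z'$ with independent price differences. Then (3.2) shows that $y$ is affine on $Z$, with invertible linear part. From $L_z=0$ it follows that $r$ is affine on $Z$, and that $L_z(x,y(x),r(x))$ vanishes identically as an affine function of $x$. Its gradient gives (3.1). In case II its value at $0$ gives $q(z)\cdot y(0)+r(0)=0$ for all $z\in Z$, whence $y(0)=0$ and $r(0)=0$.

For a branch $\beta$, let $Z_\beta$ be the closure of the union of the groups that yield it. These finitely many sets cover $P$ up to a null set. At $x\in Z_\beta$, the branch and (3.1) define a *state* $\sigma=(x,y,q,a)$. The inequalities of Section 2 extend to states by continuity.

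*(b) Matching.* Call $\beta$ *present* at $x^0$ if $Z_\beta$ has positive upper density there. We claim that two branches present at $x^0$ have equal states $\sigma^0,\sigma^1$ there.

By 2-P2, $S_h(\sigma^0,\sigma^1)=S_h(\sigma^1,\sigma^0)=0$. Let $\sigma$ be the state of the first branch at a point $x$ of its set, let $A$ be its matrix, and put $j:=A^{-1}(y^1-y^0)$. Then
$$\begin{aligned}S_h(\sigma,\sigma^1)-S_h(\sigma,\sigma^0)&=(q^1-q^0)\cdot A(x-x^0),\\ S_h(\sigma^1,\sigma)-S_h(\sigma^0,\sigma)&=(p(x)-p(x^0))\cdot j.\end{aligned}$$
The left sides are $O(|x-x^0|^2)$. A linear form in $x-x^0$ that is $o(|x-x^0|)$ on a set of positive upper density is zero. Hence $q^1=q^0$ and $H(x^0)j=0$.

In case I this gives $y^1=y^0$. In case II it gives $j=\kappa x^0$, so the second right side is $\kappa S(x^0,x)$. The second left side is nonpositive, since $S_h(\sigma^0,\sigma)=S(x^0,x)$. Thus $\kappa\le0$ and $y^1=(1+\kappa)y^0\le y^0$. By symmetry $y^1=y^0$. In both cases $a^1=a^0$ follows.

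*(c) Cells.* For each two distinct branches choose a hyperplane containing the set where they agree. By (b), only one branch is present at each point of a resulting open cell $O$.

Suppose that some $Z_\beta$ and its complement both had positive measure in $O$. By the density theorem and continuity, some cube in $O$ would be exactly half filled by $Z_\beta$. Every such cube contains another with half the side. At the common point of a nested sequence, two branches would be present, which is impossible.

So one $Z_\beta$ contains $\bar O$, and the others are null in $O$. Use this branch on $\bar O$. By (b), the definitions agree where closed cells meet. $\square$

From now on $y,q,a$ denote these continuous functions.

**Proposition (3-P2):** For each $h$, the cube $P$ can be split into $2^m$ classes, within each of which $S_h\le c\alpha^{h/2}$. The constant $c$ does not depend on $h$.

**Proof:** Let $\bar y_i,\bar q_i$ be the maxima over $P$ of the $i$-th coordinates. By 2-P2 and 2-P3, $q(z)\cdot y(x)$ is bounded uniformly in $h,x,z$. So $\bar q_i\bar y_i\le c_2$.

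Classify $x$ by the set of indices $i$ with $y_i(x)\bar q_i\le q_i(x)\bar y_i$. The square of the smaller of these two numbers is at most their product, which is $O(\alpha^h)$. Hence $q(z)\cdot y(x)=O(\alpha^{h/2})$ for $x,z$ in one class. The other terms of $S_h$ are $O(\alpha^h)$. $\square$

**Definitions (3-D1 and 2):**

D1: A *crease* is a common facet of two cells with different branches.

D2: Let $Rx=x+\xi(x)w$, where $\xi$ is affine (linear in case II) and $\nabla\xi\cdot w=-2$. This reflection is a *mirror at* $x^0$ if $\xi(x^0)=0$ and $V\circ R-V$ is a constant multiple of $\xi$ near $x^0$.

**Proposition (3-P3):** Let a crease separate cells $O_1\subset\{\xi<0\}$ and $O_2\subset\{\xi>0\}$. Their branches satisfy
$$y^2=y^1\circ R,\qquad r^2=r^1+\gamma\xi,\qquad Rx=x+\xi(x)w,$$
for some $w$ and $\gamma$. Let $x^0$ be a relative interior point of the crease. Then $R$ is a mirror at $x^0$, and $V-r^2=(V-r^1)\circ R$ near $x^0$. The only possible exception is in case II with $m=2$, and an exceptional crease has $\gamma\ge0$.

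**Proof:** The displayed form follows from continuity. Put $s:=\det R=1+\nabla\xi\cdot w\ne0$ and
$$\eta(z):=\gamma+(p(z)-\nabla r^1)\cdot w.$$
Substitution of (3.1) gives
$$S_h(x,z)-S(x,z)=\begin{cases}\xi(x)\eta(z),&x\in O_2,\ z\in O_1,\\ -\xi(x)\eta(z)/s,&x\in O_1,\ z\in O_2.\end{cases}$$
By 2-P2, $\eta\le0$ on $O_1$ and $\eta/s\le0$ on $O_2$. Since $q$ is continuous, subtracting the two equations (3.1) gives $\eta=0$ on the crease. In particular $w\ne0$, as the branches differ.

If $\nabla\eta=Hw$ is nonzero at some relative interior point of the crease, then $\eta$ changes sign there, and $s<0$. This fails only in case II with $m=2$ and $w=\kappa x^0$. In that event $\eta(z)=\kappa S(x^0,z)$, so $\kappa<0$, and $\eta(x^0)=0$ gives
$$\gamma=-\kappa\,q(x^0)\cdot y(x^0)\ge0.$$

Now let $s<0$. For $x\in O_2$ near $x^0$ we have $Rx\in O_1$ and $y(Rx)=y(x)$. Applying $S_h\ge0$ in both orders gives $a(Rx)=a(x)$. Thus $V\circ R-V$ is a multiple of $\xi$ on this side of the crease.

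Two differentiations along $w$ yield $(s^2-1)\,w\cdot H(x^0)w=0$. Since $w$ is transversal to the crease, it is not in the kernel of $H(x^0)$. Hence $s=-1$. Then $R$ is an involution, and the identities extend to the other side. $\square$

**Proposition (3-P4)** (mirrors cross every direction): Let $X$ be a continuous vector field on a nonempty open subset of $U$, with $HX\neq0$ everywhere. Then at some point $x$ there is a mirror with $\nabla\xi\cdot X(x)\ne0$.

**Proof:** Suppose not, and take $P$ in the domain of $X$.

First consider case II with $m=2$. There are then no mirrors in $P$, so all creases are exceptional. Thus $r$ is convex on a fixed non-radial segment. By 2-P3, $V$ is a uniform limit of convex functions on this segment. This contradicts its strict concavity there.

In all other cases $X$ is tangent to every crease, for every $h$. Shrinking $P$, choose a smooth function $\chi$ with $X\cdot\nabla\chi\ge1$, homogeneous of degree zero in case II. Let $\Omega$ be the union of the closed cells carrying one branch, chosen so that $\Omega$ contains the centre of $P$.

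If $x\in\Omega\cap\operatorname{int}P$, all creases through $x$ are parallel to $X(x)$. A generic short segment in this direction, starting in $\Omega$ near $x$, meets no crease and so stays in $\Omega$. In the limit, $x+\tau X(x)\in\Omega$ for small $\tau>0$.

By Nagumo's theorem [1], a continuous field that lies in the tangent cones of a locally closed set has integral curves in that set. So some integral curve from the centre stays in $\Omega$ until it reaches $\partial P$. This takes at least a time $\tau_0>0$ independent of $h$.

The curve contains $2^m+1$ points whose $\chi$-values differ pairwise by at least $2^{-m}\tau_0$. By compactness, $S$ has a positive lower bound on such pairs, independent of $h$. But $S_h=S$ on $\Omega$, and two of the points belong to one class of 3-P2. This is impossible for large $h$. $\square$

## 4. Necessary Conditions for Smoothness

**Definition (4-D1):** We attach to $V$ a Riemannian manifold $(M,g)$ and a tensor $K$, with $g(K_XY,Z)$ symmetric in all three arguments.

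In case I, $M:=U$, $g:=-H$, and $g(K_XY,Z):=-\tfrac12D^3V(X,Y,Z)$.

In case II, shrink $U$ and let $M:=p(U)$, the *price frontier*. For $V\in C^\infty$ it is a locally strongly convex hypersurface with normal $x$ at $p(x)$. It determines $V$ through $V(x)=p(x)\cdot x$. We take for $g$ and $K$ its Blaschke metric and difference tensor [13]. Both are preserved by affine maps of determinant $\pm1$.

In case II a mirror, with $V\circ R=V+c\xi$, induces the affine map $p\mapsto R^T(p+c\nabla\xi)$ of the frontier. So in both cases a mirror acts as a local symmetry of $(M,g,K)$, whose differential at the fixed point is an orthogonal reflection. Thus 3-P4 says:

(4.1) *A continuous vector field on an open part of $M$ vanishes if, at each point, it is fixed by all mirrors at that point.*

We use three published facts. Here $\nabla$ is the Levi-Civita connection, and the Gauss equation is
$$\operatorname{Rm}(X,Y)Z=\lambda\big(g(Y,Z)X-g(X,Z)Y\big)-[K_X,K_Y]Z .\tag{4.2}$$

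F1: In case I, (4.2) holds with $\lambda=0$, and $\operatorname{tr}K_X=\frac12X(\log|\det H|)$ [15].

F2: In case II with $m\ge3$, if $\nabla K=0$, then $M$ is an affine sphere and (4.2) holds with a constant $\lambda$ [3, 13]. If $K=0$, then $M$ lies on a quadric [13].

F3: A locally strongly convex affine sphere in $\mathbb R^m$, $m\ge3$, with flat Blaschke metric lies on a quadric or on an affine image of $\{p_1\cdots p_m=1\}$ [16].

**Proposition (4-P1 and 2):** Let $V$ be $C^\infty$, let $M$ be connected, and let $m\ge3$ in case II. Then:

P1: $\nabla K=0$.

P2: Either $K=0$ or $\operatorname{Rm}=0$.

**Proof of P1:** Every orthogonally invariant polynomial in $K$ defines a function preserved by the mirrors. By (4.1) its gradient vanishes. Such polynomials separate orbits, so the components of $K$ in orthonormal frames stay in a single orbit of the orthogonal group.

Let $\mathfrak k$ be the Lie algebra of the stabilizer of $K$ at a point. It follows that $\nabla_XK=B(X)\cdot K$ for a unique skew operator $B(X)$ orthogonal to $\mathfrak k$.

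Call a unit vector $n$ a *root* if the reflection $R_n$ in $n^\perp$ preserves $K$ and $\nabla K$ at the point. The normal of a mirror is a root. In a local orthonormal frame, the orthogonal complement of the roots is a semialgebraic function of $(K,\nabla K)$. It is therefore continuous on each set of a finite partition into locally closed sets, and hence on a dense open part of $M$. By (4.1) it is zero there. So the roots span the tangent space at all points of a dense set.

Work at such a point. Uniqueness gives $R_nB(X)R_n=B(R_nX)$ for each root. If $X\perp n$, the skew operator $B(X)$ commutes with $R_n$, and so annihilates $n$. Thus $B(X)n=g(X,n)B(n)n$ for all $X$. For two roots, skewness now gives
$$g(X,n)\,g(B(n)n,n')=-g(X,n')\,g(B(n')n',n)\quad\text{for all }X.$$
Hence $g(B(n)n,n')=0$ if $n'\ne\pm n$. This also holds for $n'=\pm n$, by skewness. Since the roots span, $B(n)n=0$ for every root, and then $B=0$. Continuity gives P1.

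**Proof of P2:** As $K$ and $\operatorname{Rm}$ are parallel, it suffices to work at one point where the roots span. For a root $n$ put $k_n:=K_nn$. Invariance under $R_n$ gives $k_n\perp n$ and
$$K_nX=g(X,n)k_n+g(X,k_n)n.$$
For $W\in\mathfrak k$ we obtain $Wk_n=2K_nWn=2g(Wn,k_n)n$. Taking the inner product with $n$ gives $3g(Wn,k_n)=0$. Thus $Wk_n=0$.

Let $T_1$ be the common kernel of $\mathfrak k$, and $T_0:=T_1^\perp$. Each $R_n$ preserves $T_1$. So every root lies in $T_0$ or $T_1$, and both spaces are spanned by roots. If $n\in T_0$, then $k_n\in T_1$ is fixed by the reflections in all roots of $T_1$. Hence $k_n=0$. This shows that $K_X=0$ for $X\in T_0$.

Since $K$ is parallel, $\operatorname{Rm}(X,Y)$ lies in $\mathfrak k$ and annihilates $T_1$. If $T_1=0$, then $K=0$. If $T_0=0$, then $\operatorname{Rm}=0$. Otherwise take nonzero $X\in T_0$ and $Y=Z\in T_1$ in (4.2), which gives $\lambda=0$. Then (4.2) shows that the curvature annihilates $T_0$ too. $\square$

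(Affine hypersurfaces with a prescribed symmetry group at each point have been studied before, for instance in [10]. Here no group is prescribed.)

**Theorem (4-P3):** Let a program satisfying A1 and A2 be regular on a connected open set $U$. If $V$ is $C^3$ with nonsingular Hessian on $U$, then $V$ is a quadratic polynomial on $U$.

**Proof:** The $C^1$ function $\det H$ is preserved by mirrors. By (4.1) it is constant. So $V$ solves a smooth elliptic equation, and is $C^\infty$ by [6, Lemma 17.16]. By F1, $\operatorname{tr}K=0$, and the trace of (4.2) shows that the scalar curvature equals $|K|^2$. Both alternatives of 4-P2 therefore give $K=0$. $\square$

**Theorem (4-P4):** Let $m\ge2$, and let a program with constant returns satisfy A1 and A2 and be regular on $U$. Suppose that $V$ is $C^\infty$ with Hessian of rank $m-1$ on $U$. Then near each point $V=\ell+N$, where $\ell$ is linear and, for some independent linear forms $\omega_1,\dots,\omega_m$, the function $N$ is one of the following:

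| Type | $N$ | Domain |
|---|---|---|
| (a) | $-(\omega_1^2+\dots+\omega_m^2)^{1/2}$ | $\omega\ne0$ |
| (b) | $(\omega_m^2-\omega_1^2-\dots-\omega_{m-1}^2)^{1/2}$ | $\omega_m>(\omega_1^2+\dots+\omega_{m-1}^2)^{1/2}$ |
| (c) | $-(\omega_1^2+\dots+\omega_{m-1}^2)/\omega_m$ | $\omega_m>0$ |
| (d) | $(\omega_1\cdots\omega_m)^{1/m}$ | all $\omega_i>0$ |

**Proof:** For $m=2$, the equi-affine curvature of the frontier is preserved by mirrors. By (4.1) it is constant, so the frontier is a conic. For $m\ge3$, apply 4-P1, 4-P2, F2 and F3.

Thus the frontier lies on an ellipsoid, a convex sheet of a hyperboloid, an elliptic paraboloid, or an affine image of $\{p>0:p_1\cdots p_m=1\}$. The functions $\min_p p\cdot x$ of these four hypersurfaces are those listed. $\square$

**Corollary:** Under regularity and constant returns, $V=\prod x_i^{\theta_i}$ on an open set, with $m\ge2$, $\theta_i>0$ and $\sum\theta_i=1$, implies that all $\theta_i$ equal $1/m$.

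**Proof:** This function and $\ell+N$ are analytic, and agree on the intersection of their domains. Its gradient is unbounded near each boundary point of the orthant. In types (b) to (d), $\nabla N$ is unbounded near each boundary point of its own domain. This excludes (a) and forces the two domains to coincide. So $N$ is of type (d), which for $m=2$ is the same as (b), and the $\omega_i$ are multiples of the $x_i$. The boundary values give $\ell=0$. $\square$

**Economic interpretation:** One might expect a sufficiently rich list of linear activities, used over infinitely many periods, to generate any neoclassical value of capital. Under regularity it cannot do so exactly. Logarithmic values, and Cobb–Douglas values with decreasing returns, are excluded on every open set of stocks. With two goods and constant returns, a smooth curved price frontier must be a conic.

## 5. Sufficient Conditions

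We write $S^F$ for the function $S$ formed from $F$ instead of $V$. The next construction is a polyhedral form of the method of [4] and [11].

**Proposition (5-P1):** For $t\ge0$, let $P_t\subset\mathbb R^m_+$ be uniformly bounded polytopes. Let $F_t$ be uniformly bounded concave $C^1$ functions on them, with nonnegative, uniformly bounded gradients. Let $G_t:P_{t-1}\to P_t$ and $\rho_t:=F_{t-1}-\pi F_t\circ G_t$ be piecewise affine, and suppose that
$$\pi S^{F_t}(G_tx,G_tz)\le S^{F_{t-1}}(x,z).\tag{5.1}$$
Then $\pi F_0$ is, on $P_0$, the value function of a program satisfying A1 and A2 and regular on the open orthant. The program is invariant if the data do not depend on $t$.

The same holds with constant returns if instead the $P_t$ are polyhedral cones with the origin removed, the $F_t$ are homogeneous of degree one with the same gradient bounds, $G_t$ and $\rho_t$ are piecewise linear, and $e\cdot G_tx\le\pi^{-1/2}e\cdot x$.

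**Proof:** Let $C_t$ be the polytope (or convex cone) generated by the triples $(\rho_t(x),x,G_tx)$. For a large constant $\bar c$, let $E_t$ consist of all $(\mu,x,y)$ with $x,y\ge0$ and
$$\mu\le\rho-\bar c\,e\cdot(x'-x)_+-\bar c\,e\cdot(y-y')_+\quad\text{for some }(\rho,x',y')\in C_t.$$
This satisfies A1 and A2. For prices in $[0,\bar ce]$, the inequality of 1-D2 need only be checked on $C_t$.

Given $z_0\in P_0$, put $z_t:=G_tz_{t-1}$, $v_t:=\nabla F_t(z_t)$ and $u_t:=v_{t-1}$. Up to a constant, $\rho_t(x)-u_t\cdot x+\pi v_t\cdot G_tx$ equals
$$\pi S^{F_t}(G_tx,z_t)-S^{F_{t-1}}(x,z_{t-1}).$$
By (5.1) it is maximal at $x=z_{t-1}$. Let $\nu_t$ be the maximum. Then (2.1) holds with equality along the path $(\rho_t(z_{t-1}),z_{t-1},z_t)$. Since $\pi^tz_t\to0$, this path is optimal, and its value telescopes to $\pi F_0(z_0)$.

Inputs $0$ and outputs $e$, at a bounded cost, give a regular path. The prices $u_t=0$, $v_t=e$, with a large constant $\nu_t$, give a regular dual solution. In the conic case use instead $\nu_t=0$, $u_t=(k-1)e$, $v_t=ke$, with $k$ large and $\bar c\ge k$. $\square$

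**Proposition (5-P2):** Let $V$ be a strictly concave quadratic, or of one of the types (a) to (d). Let $x^*$ be a point, and $Q$ a compact subset, of its domain. There is a continuous piecewise affine map $\phi$ such that $V\circ\phi-V$ is piecewise affine,
$$S(\phi x,\phi z)\le S(x,z),$$
and $\phi(Q)$ is as close to $x^*$ as we please.

For (a) to (d), read "linear" for "affine" and measure closeness between rays. In these cases $\phi$ preserves $N_0$, where $N_0:=\omega_m$ for (c) and $N_0:=|N|$ otherwise.

**Proof:** Each of these functions has mirrors defined on its whole domain:

- for a quadratic, the $H$-orthogonal reflections;
- for (a) and (b), the orthogonal and the Lorentz reflections that preserve the domain;
- for (c), the Euclidean reflections of $\bar\omega:=(\omega_1,\dots,\omega_{m-1})/\omega_m$, with $\omega_m$ kept fixed;
- for (d), the maps $(\omega_i,\omega_j)\mapsto(\tau\omega_j,\omega_i/\tau)$ with $\tau>0$.

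In each case, any two distinct points (rays) are strictly separated by a mirror.

For a mirror $R$ we have $S(Rx,Rz)=S(x,z)$. Also $S(x,z)-S(Rx,z)=\xi(x)\eta(z)$ for some function $\eta$. Putting $x=z$ shows that $\xi(z)\eta(z)<0$ when $\xi(z)\ne0$. Hence $S(Rx,z)<S(x,z)$ when $x,z$ lie on opposite sides. So the *fold* that applies $R$ on one side, and the identity on the other, does not increase $S$.

The function $f:=S(\cdot,x^*)$ has compact sublevel sets, on $\mathbb R^m$ for a quadratic and on $\{N_0=1\}$ otherwise. Cover $\{d\le f\le d'\}$ by finitely many open half-spaces, each separated strictly from $x^*$ by its bounding mirror. Compose the corresponding folds towards $x^*$. The composition never increases $f$, and decreases it strictly on this compact set. Some power of it therefore maps $\{f\le d'\}$ into $\{f<d\}$. $\square$

**Theorem (5-P3 to 5):** Let $\pi\in(0,1)$ be arbitrary.

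P3: A strictly concave quadratic with nonnegative gradient on a full-dimensional polytope $Q\subset\mathbb R^m_+$ is, on $Q$, the value function of an invariant program.

P4: A function of type (a) to (d) is the value function of a program with constant returns, near any positive stock $x^*$ of its domain at which its gradient is positive. For type (c) the program can be taken invariant.

P5: For each $\gamma<1$ there is a program with one good whose value function, on $[1,2]$, is $C^{2,\gamma}$ with negative second derivative and is not quadratic.

All these programs satisfy A1 and A2 and are regular on the open orthant.

**Proof of P3:** Take $x^*\in\operatorname{int}Q$ and use 5-P1 with $P_t=Q$, $F_t=V/\pi$ and
$$G_tx=x^*+\pi^{-1/2}(\phi x-x^*).$$
Here $\phi(Q)$ is taken so close to $x^*$ that $G_t(Q)\subset Q$. Since $\pi S(G_tx,G_tz)=S(\phi x,\phi z)$, (5.1) holds. The quadratic terms cancel in $\rho_t$.

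**Proof of P4:** Put $F_0=V/\pi$ and $F_t(x)=e\cdot x-\pi^{-t-1}S(x,x^*)$ for $t\ge1$. Choose polyhedral cones $P_t$ around $x^*$ so narrow that $\nabla F_0\ge0$ on $P_0$ and $0\le\nabla F_t\le2e$ on $P_t$ for $t\ge1$. Let $G_t$ be a map from 5-P2 that sends $P_{t-1}$ into $P_t$. As it preserves $N_0$, the ratio $e\cdot G_tx/e\cdot x$ is close to $1$ if the cones are narrow enough. Thus 5-P1 applies.

For (c), use instead one narrow cone and $F_t=V/\pi$. Let $G_t$ be $\phi$ followed by the linear map that keeps $\omega_m$ and dilates $\bar\omega$ about $\bar\omega(x^*)$ by $\pi^{-1/2}$.

**Proof of P5:** Take $V'>0$ and $-V''=1+\kappa$, where $\kappa$ is a $\gamma$-Hölder Cantor function rising from $0$ to $1$. Then $f_0:=V$ has a continuous second derivative, with values in $[-2,-1]$, that is locally constant off a closed null set.

Given such a function $f_{t-1}$, choose finitely many disjoint intervals of constancy of $f_{t-1}''$ with nearly full total length. Let $G_t$ fold each of them into a large odd number of equal layers, with slopes $\pm1$, and let it have slope $1$ elsewhere. We can arrange that its image is an interval $P_t$ with left end $1$ and length at most $\pi^{t+1}/2$.

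The relations $f_t''\circ G_t=f_{t-1}''$ and $f_t(1)=f_t'(1)=0$ define a function of the same kind. The difference $f_{t-1}-f_t\circ G_t$ is piecewise affine, and
$$S^{f_t}(G_tx,G_tz)=\int_z^x(G_tx-G_t\theta)\,|f''_{t-1}(\theta)|\,G_t'(\theta)\,d\theta\le S^{f_{t-1}}(x,z).$$
Apply 5-P1 with $F_0=V/\pi$ and $F_t(x)=x+\pi^{-t-1}f_t(x)$. $\square$

*Note:* By 5-P5, the hypothesis $C^3$ in 4-P3 cannot be weakened to $C^{2,\gamma}$ with $\gamma<1$. It also matters that the Hessian is taken in all goods: fixing one coordinate of type (d) leaves a strictly concave function that is not quadratic.

Nor can dual regularity be dropped from 4-P4. Let $f$ be any continuous, increasing, concave function on $\mathbb R^m_+$, homogeneous of degree one, and let $(z_t)$ be dense in the unit simplex. Define $E_t$ by $\mu\le\lambda f(z_t)$ and $0\le\pi y\le x-\lambda z_t$ for some $\lambda\ge0$. Regular paths exist. Superadditivity of $f$ and density of the $z_t$ give $V=\pi f$ on the open orthant.

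## 6. Invariant Problems

The technologies used for type (d) in 5-P4 change with time. The geometric rate in 2-P3 shows that for $m\ge3$ they must.

**Theorem (6-P1):** Let $m\ge3$, and let an invariant program with constant returns satisfy A1 and A2 and be regular on $U$. Then $V$ is not of type (d) on any open subset of $U$.

**Proof:** Suppose that $V=\ell+N$ is of type (d) on $P$, and extend $V$ and $S$ by this formula to $\{\omega>0\}$. Let $\Gamma$ be the group of maps that permute the $\omega_i$ and multiply them by positive factors with product $1$. In logarithmic coordinates the rays of $\{\omega>0\}$ form a Euclidean space of dimension $m-1$. On it $\Gamma$ acts by isometries, and its diagonal elements act as translations.

*(a) Every mirror lies in $\Gamma$.* In suitable affine coordinates, the induced map of the frontier preserves the irreducible polynomial $p_1\cdots p_m-1$ up to a factor. The terms of degree $m$ show that its linear part is monomial. Those of degree $m-1$ show that there is no translation. The constant term and the positive fixed point then place the mirror in $\Gamma$.

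*(b) Finitely many transitions.* Let $A_h(x)$ be the matrix of the branch at $x$ for horizon $h\ge1$. We claim that $A_{h+1}(x)A_h(x)^{-1}$ lies, for almost every $x$, in a finite set $\mathcal A$ independent of $h$.

By A2, the triple $(\mu_{h+1},y_h,y_{h+1})$ lies in the technology $E$. By 1-P1, its smallest face is annihilated by $(\pi^{h+1},-q_h,q_{h+1})$. Discard the null sets of 3-P1, and group the remaining $x$ by this face and by their cells for $h$ and $h+1$.

In a group whose closure has positive measure, the triples are linear in $x$ and span $m$ dimensions. The annihilating vectors span at least $m+1$ dimensions, by (3.1) and part (a) of the proof of 3-P1. So the span of the face is exactly the span of the triples, and it determines $A_{h+1}A_h^{-1}$. The other groups are null, and $E$ has finitely many faces. This proves the claim.

*(c) Geometric shrinking.* Fix $x^*$ outside all these null sets and all cell boundaries. Put $\phi_h(x):=A_h(x^*)^{-1}y_h(x)$. By 3-P3 and (a), $\phi_h$ acts on each cell as an element of $\Gamma$.

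Let $r^*$ belong to the branch at $x^*$. The last identity of 3-P3 extends analytically, and gives $a_h=(V-r^*)\circ\phi_h$. With (3.1) this yields
$$S_h(x,z)=S(\phi_hx,\phi_hz).$$

Let $\Omega_h$ be the set of rays through $\phi_h(P)$. It is connected, has positive volume, and contains the ray of $x^*$. Now $S(x,z)/N(x)$ is at least a constant times the squared distance of the two rays, and $N\circ\phi_h=N$. So 3-P2 covers $\Omega_h$ by $2^m$ sets of diameter $O(\alpha^{h/4})$. Hence its diameter and volume are $O(\alpha^{h/4})$.

*(d) Contradiction.* Fix $k$ with $m!\,\alpha^{k/4}<1$. For almost every $x$ we have $\phi_{h+k}(x)=\gamma\phi_h(x)$, where
$$\gamma=A_h(x^*)^{-1}\,T_*^{-1}T\,A_h(x^*)\in\Gamma$$
and $T,T_*$ are products of $k$ elements of $\mathcal A$. Each such $\gamma$ moves the ray of $x^*$ by at most $\operatorname{diam}\Omega_h+\operatorname{diam}\Omega_{h+k}$.

Let $\Gamma_h$ be the group they generate. Its diagonal subgroup has index at most $m!$. By Schreier's lemma it is generated by words of length at most $2\,m!$ in the $\gamma^{\pm1}$. The eigenvalues of these diagonal words lie in a finite set independent of $h$, and tend to $1$ as $h\to\infty$. So for large $h$ the diagonal subgroup is trivial, and $|\Gamma_h|\le m!$.

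Thus $\Omega_h$ is covered by $m!$ isometric copies of $\Omega_{h+k}$, and
$$\operatorname{vol}\Omega_{h+k}\ge\operatorname{vol}\Omega_h/m!$$
for all large $h$. This contradicts (c). $\square$

For invariant programs, 4-P3 and 5-P3 settle case I for $C^3$ value functions. In case II, type (c) occurs, and type (d) does not when $m\ge3$. Whether an invariant technology can produce types (a) and (b) is not decided here.

## LIST OF SYMBOLS

$e$: the vector of ones

$x\cdot y$, $x_+$: inner product; coordinatewise positive part

$V$, $p$, $H$: value function, its gradient, its Hessian

$S(x,z)$: excess of the tangent at $z$ over $V$ at $x$

$y_h$, $q_h$: optimal stock and its discounted price after period $h$

$r$, $a_h$: discounted utility up to, and after, period $h$

$S_h$: the analogue of $S$ for the periods after $h$

$g$, $K$, $\operatorname{Rm}$: metric, difference tensor and curvature of $M$
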